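# Asymptotic normality of nested sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sampling estimates a marginal likelihood from an increasing sequence of simulated likelihood values. Chopin & Robert (2010) proved that its stochastic error is asymptotically Gaussian, using a Taylor expansion of the quantile function of the likelihood and Donsker's theorem. We give a short proof that rests on the central limit theorem for independent and identically distributed real variables. The proof does not differentiate the quantile function, so it also removes the smoothness conditions of the original theorem.

## 1. Introduction

The nested sampling algorithm of Skilling (2006) evaluates the evidence

$$
Z=\int L(\theta)\pi(\theta)\,\mathrm d\theta
$$

of a Bayesian model with prior $\pi$ and likelihood $L$. It moves a population of $N$ points towards higher and higher likelihood values, and it is widely used for model choice, notably in astronomy.

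Its convergence was studied by Evans (2007) and Skilling (2009), and approximations of its variance by Keeton (2011) and Fowlie et al. (2022). The limiting distribution is due to Chopin & Robert (2010, Theorem 1). They show that the stochastic error, multiplied by $N^{1/2}$, is asymptotically Gaussian when the quantile function of $L(\theta)$ has two bounded continuous derivatives over the range of integration. Their argument goes through the weak convergence of a random walk to Brownian motion, and we know of no other proof in the literature.

The aim of this paper is to prove that theorem by more elementary means. We integrate over likelihood levels instead of prior masses. The randomness then appears inside the exponential function, and no longer inside an unknown quantile function. Linearising the exponential turns the error into an average of $N$ independent and identically distributed variables, whose variance is exactly the one found by Chopin and Robert.

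The ingredients have earlier sources. The Poisson process behind algorithms of this type appears in Guyader et al. (2011) and Huber & Schott (2011). The closest work is Walter (2017), who writes the untruncated nested sampling estimator as an integral over levels, driven by $N$ independent Poisson processes. He uses this representation to compute moments; his central limit theorem concerns independent replications of a randomly truncated estimator, with $N$ fixed. Exchanging quantiles for distribution functions is a classical device for linear combinations of order statistics (Shorack, 1972; Boos, 1979), and our bound at the truncation point is the one used for integrated quantiles by Wei & Zitikis (2022, Corollary 2.1). Our contribution is to combine these ideas into a proof of the Chopin–Robert theorem. No result from these papers is assumed below.

## 2. Nested sampling: Notation and structure

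### 2.1. The algorithm

For $\theta\sim\pi$, let

$$
p(l)=\mathrm{pr}\{L(\theta)>l\},\qquad \lambda(l)=-\log p(l).
$$

As in Chopin & Robert (2010), we assume throughout that this survival function is invertible: it is continuous, and strictly decreasing where $0<p<1$. Its inverse $\varphi$, extended by continuity to $x=1$, is a continuous, decreasing and nonnegative function on $(0,1]$, which need not be bounded. It satisfies

$$
\varphi(x)>l\iff x<p(l)\qquad(0<x<1), \tag{1}
$$

and $Z=\int_0^1\varphi(x)\,\mathrm dx$.

The algorithm starts from $N$ independent draws from $\pi$. At iteration $i$, it records the smallest likelihood value $\varphi_i$ in the population, and replaces the corresponding point by an independent draw from $\pi$ conditioned on $L(\theta)>\varphi_i$. Thus $\varphi_i=\varphi(x_i^\star)$, where $x_i^\star=p(\varphi_i)$ is unknown. Given a truncation point $0<\varepsilon<1$, the estimator is

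$$
\widehat Z=\sum_{i=1}^j(x_{i-1}-x_i)\varphi_i,\qquad x_i=e^{-i/N},\quad j=\lceil cN\rceil,\quad c=-\log\varepsilon .
$$

### 2.2. Counting the recorded values

Under the prior, $\lambda\{L(\theta)\}$ is a standard exponential variable. On this scale, the minimum of the initial population is exponential with rate $N$. By lack of memory, the amounts by which the $N-1$ survivors and the new point exceed this minimum are again independent standard exponentials, independent of the minimum. By induction, the $-\log x_i^\star$ are the arrival times of a Poisson process of rate $N$. This is Skilling's property that successive ratios of the $x_i^\star$ are independent $\mathrm{beta}(N,1)$ variables, from which Chopin and Robert also start.

Since only distributions matter, we may take this process to be the sum of $N$ independent Poisson processes $P_1,\ldots,P_N$ of unit rate. By (1), $\varphi_i\le l$ if and only if $-\log x_i^\star\le\lambda(l)$. Hence the normalised count $\hat\lambda(l)=N^{-1}\#\{i\ge1:\varphi_i\le l\}$ is an ordinary average,

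$$
\hat\lambda(l)=\frac1N\sum_{k=1}^NP_k\{\lambda(l)\}. \tag{2}
$$

## 3. The central limit theorem

Write $Z_\varepsilon=\int_\varepsilon^1\varphi(x)\,\mathrm dx$ and $Q_N=\sum_{i=1}^j(x_{i-1}-x_i)\varphi(x_i)$. Chopin & Robert (2010) split the error into three parts,

$$
\widehat Z-Z=(Z_\varepsilon-Z)+(Q_N-Z_\varepsilon)+\eta_N .
$$

The first part comes from truncation and does not depend on $N$.

The second part comes from quadrature. Since $\varphi$ is decreasing, $x_{i-1}-x_i\le1/N$ and $\varepsilon/e<x_j\le\varepsilon<x_{j-1}$,

$$
0\le Q_N-Z_\varepsilon\le\frac1N\sum_{i=1}^j\{\varphi(x_i)-\varphi(x_{i-1})\}+\int_{x_j}^{\varepsilon}\varphi(x)\,\mathrm dx\le\frac{2\varphi(\varepsilon/e)}N. \tag{3}
$$

The third part is the stochastic error,

$$
\eta_N=\widehat Z-Q_N=\sum_{i=1}^j(x_{i-1}-x_i)\{\varphi(x_i^\star)-\varphi(x_i)\}.
$$

**Theorem 1.** *Let $b=\varphi(\varepsilon)$. As $N\to\infty$, $N^{1/2}\eta_N$ converges in distribution to $\mathcal N(0,V)$, where*

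$$
V=\int_0^b\!\!\int_0^b p(l)p(m)\{\lambda(l)\wedge\lambda(m)\}\,\mathrm dl\,\mathrm dm. \tag{4}
$$

*If $\varphi$ is continuously differentiable on $(\varepsilon,1)$, then*

$$
V=-\int_\varepsilon^1\!\!\int_\varepsilon^1 s\varphi'(s)\,t\varphi'(t)\log(s\vee t)\,\mathrm ds\,\mathrm dt. \tag{5}
$$

The proof is given in the Appendix. The theorem of Chopin and Robert is the case where $\varphi$ is twice continuously differentiable on $[\varepsilon,1]$ with bounded derivatives; the estimator, the stopping rule and the variance (5) are theirs. By (3), $N^{1/2}(\widehat Z-Z_\varepsilon)$ has the same limit, and the delta method then gives the limit $\mathcal N(0,V/Z_\varepsilon^2)$ for $N^{1/2}\log(\widehat Z/Z_\varepsilon)$.

## 4. Comparison with the original proof

### 4.1. Steps that are removed

The original proof expands $\varphi(x_i^\star)$ on the logarithmic scale for each of the $j$ indices, and needs the remainders to be controlled uniformly in $i$. It converts the resulting sum into an integral of a rescaled random walk, applies Donsker's theorem and the continuous mapping theorem, and identifies the law of an integral of Brownian motion. Donsker's theorem could be traded for a central limit theorem for triangular arrays, in the manner of Chernoff et al. (1967). That route would still require the expansion of $\varphi$, together with a limit computation for the variance of the array.

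None of these steps occurs in the Appendix. The only function expanded is $e^{-u}$, and the remainders are controlled by the variances of Poisson and gamma variables. The summands of the leading term have a law that does not depend on $N$, and their variance is $V$ itself.

### 4.2. The truncation point

A proof that expands $\varphi$ faces a further difficulty. The probability that $x_j^\star<\varepsilon$ tends to $1/2$, so $\varphi$ is evaluated outside the interval on which it is assumed smooth. Appendix 2 of Chopin & Robert (2010, arXiv version) does not discuss these points, but some argument for them is necessary.

To see this, replace $L$ by $L+1(L>b)$. The simulated points are unchanged, and so is $\varphi$ on $[\varepsilon,1]$, whereas $\eta_N$ increases by $\max\{e^{-\hat\lambda(b)}-x_j,0\}+O(N^{-1})$. By (2), expansion (A4) below and the bivariate central limit theorem, $N^{1/2}\eta_N$ now converges to $G_1+\varepsilon\max(G_2,0)$, where $(G_1,G_2)$ is a centred Gaussian vector and $\mathrm{var}(G_2)=c$. This limit has positive mean. Stigler (1973) found the same phenomenon for the trimmed mean.

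The modified likelihood violates the assumption of §2.1, so it does not contradict the theorem. It shows that smoothness on $[\varepsilon,1]$ alone is insufficient. In our proof, the single inequality (A3) covers all the points below $\varepsilon$, using only the continuity of $\varphi$ at $\varepsilon$.

### 4.3. A Gaussian example

The smoothness conditions can fail in very regular models. In the $d$-dimensional example of Chopin & Robert (2010, §4.2), the prior is $\mathcal N_d\{0,(4\pi)^{-1}I_d\}$ and $L(\theta)=2^{d/2}\exp(-2\pi\|\theta\|^2)$. If $q=q(x)$ is the $x$-quantile of the $\chi^2(d)$ distribution, then

$$
\varphi(x)=2^{d/2}e^{-q/2},\qquad \varphi'(x)=-2^{d-1}\Gamma(d/2)\,q^{1-d/2},\qquad \varphi''(x)\propto(d-2)\,q^{1-d}e^{q/2}.
$$

The second derivative is unbounded as $x\to1$ unless $d=2$. Theorem 1, including formula (5), applies for every $d$.

## 5. Discussion

To first order, the error of nested sampling with $N$ points is an average of $N$ independent contributions. This accounts for both the $N^{-1/2}$ rate and the Gaussian limit, and explains why the derivatives of $\varphi$ play no role. Like the original theorem, the result concerns a fixed truncation point and exact simulation from the constrained prior. It does not cover implementations based on Markov chain Monte Carlo, for which (2) need not hold.

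## Appendix

### Proof of Theorem 1

Since $\lambda(b)=c$, equation (2) gives

$$
E\big[\{\hat\lambda(l)-\lambda(l)\}^2\big]=\lambda(l)/N\le c/N\qquad(0\le l\le b). \tag{A1}
$$

We first integrate over levels. For $l<\varphi_j$, the indices $i\le j$ with $\varphi_i>l$ are those with $N\hat\lambda(l)<i\le j$, and their weights $x_{i-1}-x_i$ sum to $e^{-\hat\lambda(l)}-x_j$. Likewise, for $l<b$, the set of $x\in(\varepsilon,1)$ with $\varphi(x)>l$ has length $p(l)-\varepsilon$, by (1). Therefore

$$
\widehat Z=\int_0^{\varphi_j}\{e^{-\hat\lambda(l)}-x_j\}\,\mathrm dl,\qquad Z_\varepsilon=\int_0^b\{e^{-\lambda(l)}-\varepsilon\}\,\mathrm dl. \tag{A2}
$$

The first integrand is nonincreasing on $[0,\infty)$ and vanishes at $l=\varphi_j$. Moving the upper limit from $\varphi_j$ to $b$ thus changes the integral by at most

$$
|\varphi_j-b|\,|e^{-\hat\lambda(b)}-x_j|\le|\varphi_j-b|\,|\hat\lambda(b)-j/N|. \tag{A3}
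$$

The last factor is $O_P(N^{-1/2})$, by (A1) and $|j/N-c|\le1/N$. The factor $|\varphi_j-b|=|\varphi(x_j^\star)-\varphi(\varepsilon)|$ is $o_P(1)$, because $\varphi$ is continuous and $-\log x_j^\star$ has mean $j/N\to c$ and variance $j/N^2\to0$. Subtracting the two identities in (A2), and using (3) and $|x_j-\varepsilon|\le1/N$, we obtain

$$
\eta_N=\int_0^b\{e^{-\hat\lambda(l)}-e^{-\lambda(l)}\}\,\mathrm dl+o_P(N^{-1/2}).
$$

Now $|e^{-v}-e^{-u}+e^{-u}(v-u)|\le(v-u)^2/2$ for all $u,v\ge0$. By (A1), replacing the integrand with $p(l)\{\lambda(l)-\hat\lambda(l)\}$ causes an error whose expected absolute value is at most $bc/(2N)$. Hence, by (2),

$$
N^{1/2}\eta_N=N^{-1/2}\sum_{k=1}^NY_k+o_P(1),\qquad Y_k=\int_0^bp(l)\big[\lambda(l)-P_k\{\lambda(l)\}\big]\,\mathrm dl. \tag{A4}
$$

The $Y_k$ are independent and centred, with a common law that does not depend on $N$. They are square integrable, since the integrand is bounded in absolute value by $c+P_k(c)$. As $\mathrm{cov}\{P_k(u),P_k(v)\}=u\wedge v$, Fubini's theorem shows that their variance is (4). The classical central limit theorem and Slutsky's lemma give the stated convergence.

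Finally, $\lambda$ vanishes on $[0,\varphi(1)]$, so both integrals in (4) may start at $\varphi(1)$. If $\varphi$ is continuously differentiable on $(\varepsilon,1)$, substitute $l=\varphi(s)$ and $m=\varphi(t)$. Then $p(l)=s$, $p(m)=t$ and $\lambda(l)\wedge\lambda(m)=-\log(s\vee t)$, which gives (5). $\square$
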